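\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sM}{\mathsf{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Structure of Non-generic Incidence Systems\\ and Application to Dictionaries for the Moment Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Place a subspace of $\C^d$ at each vertex of an $r$-partite hypergraph with $m$ hyperedges, and call a linear relation among the subspaces of one hyperedge a \emph{dependency}. We prove a structure theorem for dependencies that assumes neither genericity nor any bound on codegrees. Let $r$ be fixed and let the subspaces have dimension $m^{o(1)}$. Then, on an $m^{-o(1)}$ fraction of the hyperedges, every dependency is a sum of cancellations between pairs of vertices. Each cancellation takes place in a subspace of dimension $m^{o(1)}$ that either vertex of the pair determines alone.

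We apply the theorem to exact \emph{dictionary learning} in characteristic zero. For every fixed sparsity $s$ there are $C,c>0$ such that, with $B=\exp(C\log^{1-c}m)$, \emph{any} $m$ distinct points of the moment curve in dimension $d\ge B$ need at least $m/B$ dictionary vectors. Thus the lower bound of Sitharam, Tarifi and Wang for generic data holds for all these point sets, up to a factor $m^{o(1)}$. General position alone cannot force more than $O(d(m/d)^{1/(s-1)})$ vectors. It follows that an algebraic data structure in characteristic zero that evaluates polynomials of degree $m^{\Omega(1)}$ at $1,\dots,m$ with a constant number of probes needs space $m^{1-o(1)}$. The structure theorem also shows that constant-query linear locally decodable codes in characteristic zero have superpolynomial length.
\end{abstract}

\section{Introduction}

An \emph{$s$-sparse dictionary} for data vectors $x_1,\dots,x_m\in\F^d$ is a list of $n$ vectors, called \emph{atoms}, such that every data vector is a linear combination of at most $s$ atoms. Sitharam, Tarifi and Wang \cite{STW} treat a dictionary as a realization of a \emph{pinned subspace-incidence system}. The atoms are the vertices of a hypergraph, and each data vector is a \emph{pin} through which the span of one hyperedge must pass. Counting degrees of freedom, they obtain for generic real pins the bound
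\begin{equation}\label{eq:count}
n\ \ge\ \frac{d-s}{d-1}\,m .
\end{equation}

This bound holds outside an exceptional set of measure zero, so it does not tell us whether a given data set has a small dictionary. Question~2 of \cite{STW} asks what remains of it when the data are only in \emph{general position}, meaning that any $d$ pins are independent. For $s\ge3$ most of it is lost, since such data can have dictionaries of size $O(d(m/d)^{1/(s-1)})$ (Example~\ref{ex:gp}). We show that, for fixed $s$ and large enough $d$, almost none of it is lost for the standard point sets in general position, those on the \emph{moment curve}
\[
\nu_d(z)=(1,z,\dots,z^{d-1}).
\]

The same question is studied in complexity theory. A dictionary for $\nu_d(z_1),\dots,\nu_d(z_m)$ is a linear data structure that stores $n$ numbers about a polynomial $f$ of degree less than $d$ and recovers each $f(z_k)$ from $s$ of them \cite{Mil,Lar,DGW}.

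Earlier work on non-generic incidences in characteristic zero includes rank bounds for design matrices \cite{BDWY}, their block version and its application to projective rigidity \cite{DGOS}, and Sylvester--Gallai theorems for subspaces \cite{DH}. These bounds depend on controlling the number of hyperedges through a pair of vertices. Dvir, Saraf and Wigderson \cite{DSW} use a clustering argument to obtain a polynomial bound for three-query correctable configurations, where this control is missing. We know of no earlier structure theorem of the present kind for arbitrary hypergraphs.

\section{Contributions}

Our main theorem describes linear dependencies along the hyperedges of an arbitrary complex framework whose hyperedges have bounded size.
\begin{itemize}
\item When the subspaces have dimension $m^{o(1)}$, all dependencies on an $m^{-o(1)}$ fraction of the hyperedges come from subspaces of dimension $m^{o(1)}$ shared by pairs of vertices (Theorem~\ref{thm:main}). The bounds do not depend on the ambient dimension or on the size of any coefficient.
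\end{itemize}
We then derive lower bounds over every field of characteristic zero.
\begin{itemize}
\item For fixed $s$ and $d\ge\exp(C\log^{1-c}m)$, any $m$ distinct points of the moment curve need $m^{1-o(1)}$ atoms (Corollary~\ref{cor:dict}). When $d\ge m^{\Omega(1)}$, this remains true if atoms are replaced by subspaces of dimension $m^{o(1)}$ (Theorem~\ref{thm:curve}).
\item The same bound holds for polynomial evaluation with rational preprocessing and decoding (Corollary~\ref{cor:ds}). For example, evaluation at $1,2,\dots,d^{10}$ with a fixed number $s\ge3$ of probes needs space $d^{10-o(1)}$. General position gives the exponent $1+9/(s-1)$.
\item A linear locally decodable code of length $n$, with a fixed number of queries and constant error tolerance, has dimension $n^{o(1)}$ (Corollary~\ref{cor:ldc}).
\end{itemize}

Several ingredients are borrowed. Lemma~\ref{lem:scale} is a relative of the isotropic scalings of Lewis, Barthe and Forster \cite{Lew,Bar,For}. Such scalings are used in \cite{DSW,DH} to turn dependencies into correlations. Lemma~\ref{lem:mix} adapts the random walk argument of Arora, Barak and Steurer \cite{ABS}. The shift identity \eqref{eq:disp} is the familiar displacement structure of a Vandermonde matrix, a notion going back to \cite{KKM}. The new steps are a single variational problem that scales all overlapping clusters of the hypergraph at once, and an induction that uses the shift identity to pass to coarser and coarser clusters.

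\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$. The letters $I,I',J$ denote nonempty sets of indices. For Hermitian matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

An \emph{$r$-partite hypergraph} has $r$ disjoint sets of vertices and a finite nonempty set $\Omega$ of hyperedges. A hyperedge $\omega$ has one vertex $\omega_i$ in each part $i\in[r]$. Different hyperedges may have the same vertices.

\begin{definition}[Subspace framework]
A \emph{subspace framework} assigns a subspace of $\C^d$ to each vertex. We write $E_i(\omega)$ for the subspace at $\omega_i$. A \emph{dependency} at $\omega$ is a tuple $(e_1,\dots,e_r)$ with $e_i\in E_i(\omega)$ and $e_1+\dots+e_r=0$.
\end{definition}

\begin{definition}[Components and local functions]
Let $\Gamma\subseteq\Omega$ and $I\subseteq[r]$. Join $\omega,\omega'\in\Gamma$ if $\omega_i=\omega'_i$ for some $i\in I$. The resulting connected components are the \emph{$I$-components} of $\Gamma$. A function on $\Gamma$ is \emph{$I$-local} if it is constant on each $I$-component.
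\end{definition}

Equivalently, a function is $I$-local if, for \emph{each} $i\in I$, it is determined by $\omega_i$ alone. Hence a function is $(I\cup I')$-local exactly when it is both $I$-local and $I'$-local. Locality is preserved when $\Gamma$ is replaced by a subset.

\begin{definition}[Resolution]
A \emph{resolution of width $B$} on $\Gamma\subseteq\Omega$ consists of $\{i,j\}$-local subspaces $W_{ij}(\omega)=W_{ji}(\omega)\subseteq\C^d$ of dimension at most $B$, for $i\ne j$ and $\omega\in\Gamma$, such that every dependency at every $\omega\in\Gamma$ can be written as
\[
e_i=\sum_{j\ne i}w_{ij},\qquad w_{ij}=-w_{ji}\in W_{ij}(\omega).
\]
\end{definition}

The name comes from statics, where an equilibrium load is resolved by equal and opposite forces between pairs of joints.

\section{Algebraic Representation and Scaling}

In this section we fix a subspace framework with subspaces of dimension at most $b$, and a nonempty set $\Gamma$ of hyperedges. We write $\E$ for the average over $\Gamma$, and $\E_J$ for the operator that averages over each $J$-component of $\Gamma$.

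\subsection{Representation Using Positive Semidefinite Matrices}

We first look for the shared subspaces in a relaxed form. For each $I\subseteq[r]$ let $Q_I$ be an $I$-local function on $\Gamma$ whose values are positive semidefinite $d\times d$ matrices. Put
\[
\Sigma_I=\Id+\sum_{J\supseteq I}Q_J,\qquad
\Sigma_I^-=\Sigma_I-Q_I,\qquad
G_I=(\Sigma_I^-)^{-1}-\Sigma_I^{-1}.
\]
These functions are $I$-local, and $G_I\succeq0$. Moreover,
\begin{equation}\label{eq:basic}
\tr(G_I\Sigma_I^-)=\tr(\Sigma_I^{-1}Q_I),
\qquad\text{and}\qquad
Q_J\preceq\Sigma_J\preceq\Sigma_I^-\quad\text{if } I\subsetneq J .
\end{equation}

\begin{lemma}[Simultaneous scaling]\label{lem:scale}
Let $\Lambda>0$ and $1=\kappa_1\le\dots\le\kappa_r$, and put $\ell_p=2^{r(p-1)}b\kappa_p$. Let $Q_{\{i\}}$ be $\Lambda$ times the orthogonal projection onto $E_i$. The functions $Q_J$ with $|J|\ge2$ can be chosen so that, everywhere on $\Gamma$,
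\begin{enumerate}
\item[(a)] $\E_JG_I\preceq(\kappa_{|I|}/\kappa_{|J|})\,\Sigma_J^{-1}$ whenever $I\subsetneq J$;
\item[(b)] $\tr(G_I\Sigma_I^-)\le\ell_{|I|}$ for every $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose them to minimize
\[
\Phi=\sum_I\frac1{\kappa_{|I|}}\,\E\bigl[\log\det\Sigma_I-\log\det\Sigma_I^-\bigr].
\]
Every bracket is nonnegative, so on a sublevel set of $\Phi$ every bracket is bounded at every hyperedge. If the $Q_J$ with $J\supsetneq I$ are bounded on this set, then so is $\det\Sigma_I$, and hence so is $Q_I$, because $\Sigma_I\succeq\Id$. By downward induction the sublevel sets are compact, and a minimizer exists.

For $|J|\ge2$, the gradient of $\Phi$ with respect to the value of $Q_J$ on one $J$-component is a positive multiple of
\[
Y_J=\frac{\Sigma_J^{-1}}{\kappa_{|J|}}-\sum_{I\subsetneq J}\frac{\E_JG_I}{\kappa_{|I|}} .
\]
We may add any positive semidefinite matrix to this value, or rescale it. Minimality therefore gives $Y_J\succeq0$ and $\tr(Y_JQ_J)=0$. The inequality implies (a). The equality and \eqref{eq:basic} give
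\[
\frac{\tr(G_J\Sigma_J^-)}{\kappa_{|J|}}
=\sum_{I\subsetneq J}\frac{\E_J\tr(G_IQ_J)}{\kappa_{|I|}}
\le\sum_{I\subsetneq J}\frac{\E_J\tr(G_I\Sigma_I^-)}{\kappa_{|I|}} .
\]
For a singleton $I$ we have $\tr(\Sigma_I^{-1}Q_I)\le\operatorname{rank}Q_I\le b$. The last sum has fewer than $2^r$ terms, so (b) follows by induction on $|J|$.
\end{proof}

\subsection{Lifting to Subspaces}

Next we turn the matrices into subspaces of a larger space. Take a copy $\C^d_J$ of $\C^d$ for every $J$, and form the orthogonal sums
\[
\K=\C^d\oplus\bigoplus_J\C^d_J,\qquad
\K_I=\C^d\oplus\bigoplus_{J\supseteq I}\C^d_J .
\]
We identify $\C^d$ with the first summand. Let $\iota_J$ map $\C^d$ onto its copy $\C^d_J$, and let $\pi_J$ be the orthogonal projection of $\K$ onto that copy. At each hyperedge, define for $v\in\C^d$
\begin{gather*}
o_I(v)=Q_I^{1/2}v+\iota_Iv,\qquad h_I(v)=(\Sigma_I^-)^{-1}Q_I^{1/2}v,\\
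n_I(v)=o_I(v)-\sum_{J\supsetneq I}o_J\bigl(Q_J^{1/2}h_I(v)\bigr).
\end{gather*}
Let $O_I$ and $N_I$ be the images of $o_I$ and $n_I$. Both are $I$-local subspaces of $\K_I$. Let $P_I$ be the orthogonal projection onto $N_I$.

\begin{lemma}\label{lem:lift}
At every hyperedge the following hold.
\begin{enumerate}
\item[(a)] $\sum_{J\supseteq I}O_J=\sum_{J\supseteq I}N_J$.
\item[(b)] If $I\subsetneq I'$, then $N_I\perp N_{I'}$.
\item[(c)] If neither of $I,I'$ contains the other and $J=I\cup I'$, then
$\tr(P_IP_{I'})=\tr(G_I\Sigma_JG_{I'}\Sigma_J)$.
\item[(d)] $\tr\bigl(P_I(\Id-\pi_I)\bigr)=\tr(G_I\Sigma_I^-)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition of $n_I$ by downward induction. Write $h=h_I(v)$. The first component of $n_I(v)$ is $\Sigma_I^-h-(\Sigma_I^--\Id)h=h$, so
\begin{equation}\label{eq:n}
n_I(v)=h+\iota_Iv-\sum_{J\supsetneq I}\iota_JQ_J^{1/2}h .
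\end{equation}
This vector is orthogonal to $O_J$ for all $J\supsetneq I$. Together with (a), this proves (b).

By \eqref{eq:n}, $\|n_I(v)\|^2=\|v\|^2+h^*\Sigma_I^-h=v^*Zv$, where $Z=\Id+Q_I^{1/2}(\Sigma_I^-)^{-1}Q_I^{1/2}$. If $v_1,\dots,v_d$ are the columns of $Z^{-1/2}$, then the vectors $n_I(v_a)$ form an orthonormal basis of $N_I$. Their first components $h_a$ satisfy
\[
\sum_a h_ah_a^*=(\Sigma_I^-)^{-1}Q_I^{1/2}Z^{-1}Q_I^{1/2}(\Sigma_I^-)^{-1}=G_I
\]
by the Woodbury identity. Since $\|(\Id-\pi_I)n_I(v_a)\|^2=h_a^*\Sigma_I^-h_a$, summing over $a$ proves (d).

For (c), take the corresponding basis of $N_{I'}$, with first components $h'_{a'}$. The summands common to $\K_I$ and $\K_{I'}$ are those of $\K_J$, and $J$ properly contains both $I$ and $I'$. By \eqref{eq:n}, the inner products between the two bases are therefore $h_a^*\Sigma_Jh'_{a'}$. Summing their squared moduli proves (c).
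\end{proof}

The subspaces $N_I$ have dimension $d$, which is too large for a resolution. The next lemma removes the excess. It is stated for arbitrary subspaces because we will apply it to limits of the $N_I$.

\begin{lemma}\label{lem:descend}
For each $I$ let $N_I\subseteq\K_I$ be an $I$-local subspace whose orthogonal projection satisfies $\tr(P_I(\Id-\pi_I))\le\ell$. Then there are linear maps $\Pi(\omega):\K\to\C^d$, equal to the identity on $\C^d$, such that each $\Pi N_I$ is $I$-local and has dimension at most $\ell$.
\end{lemma}

\begin{proof}
Put $N_I^0=N_I\cap\ker\pi_I$. Computing the trace in an orthonormal basis of $N_I$ that extends one of $N_I^0$ shows that $\dim N_I^0\le\ell$. Let $\phi_I:\K\to N_I$ be the Moore--Penrose inverse of $\pi_I|_{N_I}$, and put $\Theta_I=\Id-\phi_I\pi_I$. This operator on $\K$ is $I$-local and maps $N_I$ onto $N_I^0$.

Fix an ordering of the sets $J$ by nondecreasing size. Define $\Pi$ by applying all the $\Theta_J$ in this order and then projecting orthogonally onto $\C^d$. Every $\Theta_J$ fixes $\C^d$ pointwise, and hence so does $\Pi$.

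If $J\not\supseteq I$, then $\Theta_J$ is the identity on $\K_I$. If $J\supseteq I$, then $\Theta_J$ maps $\K_I$ into itself, because $N_J\subseteq\K_I$. So the restriction of $\Pi$ to $\K_I$ involves only the operators $\Theta_J$ with $J\supseteq I$, and is $I$-local. The first of these operators to act is $\Theta_I$, which gives $\dim\Pi N_I\le\dim N_I^0\le\ell$.
\end{proof}

\section{Combinatorial Structure of Dependencies}

\subsection{Required Hypergraph Properties}

We need a large set of hyperedges whose components cannot be broken up cheaply. Let $\sigma_J(\Gamma)$ be the number of hyperedges in a largest $J$-component of $\Gamma$.

\begin{definition}
Let $\alpha>0$. A nonempty set $\Gamma$ of hyperedges is \emph{$\alpha$-robust} if
\[
\frac{|\Gamma'|}{|\Gamma|}\le\left(\frac{\sigma_J(\Gamma')}{\sigma_J(\Gamma)}\right)^{\alpha}
\]
for every $J\subseteq[r]$ and every nonempty $\Gamma'\subseteq\Gamma$.
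\end{definition}

\begin{lemma}\label{lem:robust}
If $|\Omega|\le m$, there is an $\alpha$-robust $\Gamma\subseteq\Omega$ with $|\Gamma|\ge m^{-2^r\alpha}|\Omega|$.
\end{lemma}

\begin{proof}
Choose a nonempty $\Gamma$ maximizing $|\Gamma|\prod_J\sigma_J(\Gamma)^{-\alpha}$. Comparison with $\Omega$ gives the size bound. Comparison with $\Gamma'$ gives robustness, because no $\sigma_J$ increases on passing to a subset.
\end{proof}

On a robust set, local positive semidefinite functions with small averages are nearly orthogonal.

\begin{lemma}[Mixing]\label{lem:mix}
Let $\Gamma$ be $\alpha$-robust with $|\Gamma|\le m$, and let $J=I\cup I'$. Let $A$ and $A'$ be positive semidefinite matrix functions on $\Gamma$ that are $I$-local and $I'$-local respectively. Suppose that everywhere
\[
\tr A,\ \tr A'\le\ell,\qquad \E_JA,\ \E_JA'\preceq\rho\,\Id .
\]
Then, for every $0<\tau\le1$ and every integer $t\ge1$,
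\[
\E\tr(AA')\le2\tau\ell^2+R\rho\ell,
\qquad\text{where}\quad
R=18\,\tau^{-2t}\bigl(64\,m^{2/t}/\tau\bigr)^{1/\alpha}.
\]
\end{lemma}

\begin{proof}
Form a bipartite multigraph whose vertices are the $I$-components and the $I'$-components of $\Gamma$. Each $\omega\in\Gamma$ is an edge joining the two components that contain it. The connected components of this graph are the $J$-components of $\Gamma$. For a vertex set $S$, let $e(S)$ be the number of edges inside $S$ and let $\vol S$ be the sum of the degrees in $S$. Put
\[
\sigma=\sigma_J(\Gamma),\qquad\beta=m^{-2/t}/64,\qquad L=(\beta\tau)^{-1/\alpha}\ge1 .
\]

\emph{Step 1: removing small dense sets.}
Take a maximal family of disjoint vertex sets $S$ with $\vol S\le\sigma/L$ and $e(S)>\beta\vol S$. Let $U$ be their union, and let $\Gamma'$ consist of the edges lying inside one of them. The edges of a $J$-component of $\Gamma'$ all lie inside the same set $S$. Robustness gives $\beta\vol U\le|\Gamma'|\le L^{-\alpha}|\Gamma|$, so
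\begin{equation}\label{eq:U}
\vol U\le\tau|\Gamma| .
\end{equation}
By maximality, every $S$ disjoint from $U$ with $\vol S\le\sigma/L$ has $e(S)\le\beta\vol S$.

\emph{Step 2: spreading of the random walk.}
Consider functions on the vertices that vanish on $U$. All norms and inner products are weighted by the degrees in the whole graph. Define
\[
(\sM f)(v)=\frac1{\deg v}\sum_{\text{edges }uv}f(u)\quad(v\notin U),\qquad \sM f=0\ \text{ on }U .
\]
The operator $\sM$ is self-adjoint, preserves nonnegativity, and is a contraction for $\|\cdot\|_1$ and $\|\cdot\|_2$.

Suppose that $g\ge0$ has support of volume at most $\sigma/L$. Summing over edges,
\[
\sum_{uv}\min(g(u),g(v))^2=\int_0^\infty e(\{g^2>y\})\,dy\le\beta\|g\|_2^2,
\qquad
\sum_{uv}\max(g(u),g(v))^2\le\|g\|_2^2 .
\]
By Cauchy--Schwarz, $\langle g,\sM g\rangle=2\sum_{uv}g(u)g(v)\le2\sqrt\beta\,\|g\|_2^2$.

For any nonzero $f\ge0$, this applies to $g=\max(f-\theta,0)$ with $\theta=L\|f\|_1/\sigma$. Since
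$\langle f,\sM f\rangle-\langle g,\sM g\rangle=\langle f-g,\sM(f+g)\rangle\le2\theta\|f\|_1$, we obtain
\[
\langle f,\sM f\rangle\le2\sqrt\beta\,\|f\|_2^2+2(L/\sigma)\|f\|_1^2 .
\]
Now substitute $f+\sM f$ for $f$. The left side becomes at least $2\|\sM f\|_2^2$, and each norm at most doubles. As $4\sqrt\beta=\frac12m^{-1/t}$, this gives
\[
\|\sM f\|_2^2\le\tfrac12m^{-1/t}\|f\|_2^2+4(L/\sigma)\|f\|_1^2 .
\]
For $v\notin U$, let $\delta_v$ be the indicator of $v$ divided by $\deg v$. Then $\|\delta_v\|_1=1$ and $\|\delta_v\|_2\le1$. Iterating $t$ times gives $\|\sM^t\delta_v\|_2^2\le1/m+8L/\sigma\le9L/\sigma$. Therefore
\begin{equation}\label{eq:heat}
0\le\langle\sM^t\delta_u,\sM^t\delta_v\rangle\le9L/\sigma ,
\end{equation}
and this inner product is zero if $u$ and $v$ lie in different connected components.

\emph{Step 3: matrix-valued functions.}
Define $F$ to be $A$ on one side of the graph and $A'$ on the other, and then set it to zero on $U$. Let $\sM$ act entrywise, and use the trace inner product on matrices. For a connected component with $k\le\sigma$ edges, the matrix $Z=\sum_v\deg(v)F(v)$, summed over its vertices, satisfies $0\preceq Z\preceq2k\rho\,\Id$ and $\tr Z\le2k\ell$. So $\tr Z^2\le4k\sigma\rho\ell$. All the numbers $\tr(F(u)F(v))$ are nonnegative, so \eqref{eq:heat} gives
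\[
\langle F,\sM^{2t}F\rangle
=\sum_{u,v\notin U}\deg(u)\deg(v)\tr(F(u)F(v))\,\langle\sM^t\delta_u,\sM^t\delta_v\rangle
\le36L\rho\ell\,|\Gamma| .
\]
Also $\|F\|_2^2\le2\ell^2|\Gamma|$. Every $y\in[-1,1]$ satisfies $y\le\tau+(y/\tau)^{2t}$, so the spectral theorem yields
\[
\tfrac12\langle F,\sM F\rangle\le\bigl(\tau\ell^2+18L\tau^{-2t}\rho\ell\bigr)|\Gamma| .
\]
The left side is the sum of $\tr(AA')$ over the edges that avoid $U$. By \eqref{eq:U}, the other edges contribute at most $\tau\ell^2|\Gamma|$.
\end{proof}

\subsection{Resolving Dependencies}

\begin{theorem}[main theorem]\label{thm:main}
For every $r\ge2$ there is a constant $C$ such that the following holds with $c=2^{-r-1}$. Let $0<\eta\le1$ and $m^\eta\ge2$, and put $B=m^{C\eta^c}$. Consider an $r$-partite hypergraph with $|\Omega|\le m$, and a subspace framework on it in any $\C^d$ with subspaces of dimension at most $m^\eta$. Then there is a resolution of width $B$ on some $\Omega'\subseteq\Omega$ with $|\Omega'|\ge|\Omega|/B$.
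\end{theorem}

In particular, $B=m^{o(1)}$ when $\eta\to0$. For subspaces of bounded dimension we can take $\eta=O(1/\log m)$, which gives $B=\exp(O(\log^{1-c}m))$. Two examples show the kinds of dependencies that occur.

\begin{example}\label{ex:flat}
If all the subspaces lie in one space $W$ of small dimension, take $W_{ij}=W$ and $w_{ij}=(e_i-e_j)/r$. Collinear triples in a projective plane are of this kind.
\end{example}

\begin{example}
Take independent vectors $f_x,g_y,h_z$, for $x,y,z\in[k]$. The hyperedge $(x,y,z)$ has three vertices $(x,y)$, $(y,z)$, $(z,x)$, which carry the lines spanned by $f_x-g_y$, $g_y-h_z$, $h_z-f_x$. The framework spans a space of dimension $3k-1$, a power of the number of hyperedges. Nevertheless, the lines spanned by $g_y$, $h_z$, $f_x$ form a resolution of width one.
\end{example}

The proof scales the framework on a robust set of hyperedges. The mixing lemma then makes the lifted subspaces $N_I$ nearly orthogonal, and hence independent. A dependency can therefore have no component in a subspace $N_{\{i\}}$ that belongs to one vertex only.

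\begin{proof}[Proof of main theorem]
\emph{Choice of parameters.}
Put $b=m^\eta$, $\alpha=\eta^c$, $M=2^r$ and $\varepsilon=1/(8M^4)$. We define the numbers $\kappa_p$ of Lemma~\ref{lem:scale} recursively, starting from $\kappa_1=1$. Write $\ell_p=M^{p-1}b\kappa_p=m^{a_p}$, so that $a_1=\eta$. For $2\le p\le r$, let $R_p$ be the number $R$ of Lemma~\ref{lem:mix} for
\[
\tau=\frac{\varepsilon}{4\ell_{p-1}^2},\qquad t=\bigl\lceil a_{p-1}^{-1/2}\bigr\rceil,
\qquad\text{and set}\qquad
\kappa_p=\frac{2R_p\ell_{p-1}}{\varepsilon}\,\kappa_{p-1}.
\]
Since $\ell_{p-1}\ge2$, every constant depending on $r$ is at most $m^{O(a_{p-1})}$, and so is $1/\tau$. It follows that there is $C_0\ge1$, depending only on $r$, such that
\[
a_p\le C_0\sqrt{a_{p-1}}/\alpha\qquad\text{whenever } a_{p-1}\le1 .
\]

If $C_0^2\eta^c>1$, then $B\ge rm$ for a large enough constant $C$. In that case a single hyperedge will do for $\Omega'$, by Example~\ref{ex:flat}. Otherwise, induction on $p$ gives
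\begin{equation}\label{eq:ap}
a_p\le(C_0/\alpha)^2\,\eta^{2^{1-p}}\le C_0^2\eta^c\le1\qquad(1\le p\le r),
\end{equation}
because $2^{1-p}\ge4c$.

\emph{Near orthogonality.}
Take $\Gamma$ from Lemma~\ref{lem:robust}. For $\Lambda>0$, apply Lemma~\ref{lem:scale} on $\Gamma$ and form the subspaces $N_I$. Suppose that neither of $I,I'$ contains the other. Let $J=I\cup I'$ and $p=|J|$, and put
\[
A=\Sigma_J^{1/2}G_I\Sigma_J^{1/2},\qquad A'=\Sigma_J^{1/2}G_{I'}\Sigma_J^{1/2}.
\]
These functions are $I$-local and $I'$-local. Their traces are at most $\ell_{p-1}$, by \eqref{eq:basic} and Lemma~\ref{lem:scale}(b). Since $\Sigma_J$ is $J$-local, Lemma~\ref{lem:scale}(a) bounds $\E_JA$ and $\E_JA'$ by $(\kappa_{p-1}/\kappa_p)\Id$. Lemmas~\ref{lem:lift}(c) and~\ref{lem:mix} now give
\[
\E\tr(P_IP_{I'})=\E\tr(AA')\le\varepsilon/2+\varepsilon/2=\varepsilon .
\]
For distinct nested sets the trace is zero, by Lemma~\ref{lem:lift}(b).

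By Markov's inequality, $\sum_{I\ne I'}\tr(P_IP_{I'})\le1/(4M^2)$ on a set $\Omega'$ containing at least half of $\Gamma$. On $\Omega'$, the operator norm of $P_IP_{I'}$ is at most $1/(2M)$ for all $I\ne I'$. Therefore, for all choices of $y_I\in N_I$,
\begin{equation}\label{eq:riesz}
\Bigl\|\sum_Iy_I\Bigr\|^2\ge\sum_I\|y_I\|^2-\frac1{2M}\Bigl(\sum_I\|y_I\|\Bigr)^2\ge\frac12\sum_I\|y_I\|^2 .
\end{equation}

\emph{Passing to the limit.}
Let $\Lambda\to\infty$ along a sequence for which $\Omega'$ is constant and all the projections $P_I(\omega)$ converge. Let $\bar N_I$ be the limiting subspaces. They are $I$-local, lie in $\K_I$, and satisfy \eqref{eq:riesz} on $\Omega'$. In particular their sum is direct there. By Lemmas~\ref{lem:scale}(b) and~\ref{lem:lift}(d), they satisfy the hypothesis of Lemma~\ref{lem:descend} with $\ell=\ell_r$.

Let $\omega\in\Omega'$ and $e\in E_i(\omega)$. By Lemma~\ref{lem:lift}(a), the vector
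\[
o_{\{i\}}(\Lambda^{-1/2}e)=e+\Lambda^{-1/2}\iota_{\{i\}}e
\]
lies in $\sum_{J\ni i}N_J$. Its components in this sum stay bounded, by \eqref{eq:riesz}. Taking a convergent subsequence of the components proves that
\begin{equation}\label{eq:contain}
E_i(\omega)\subseteq\bigoplus_{J\ni i}\bar N_J(\omega)\qquad(\omega\in\Omega').
\end{equation}

\emph{The resolution.}
Take $\Pi$ from Lemma~\ref{lem:descend} for the subspaces $\bar N_J$, and put
\[
W_{ij}=\sum_{J\supseteq\{i,j\}}\Pi\bar N_J .
\]
This subspace is $\{i,j\}$-local and has dimension at most $M\ell_r$.

Given a dependency at $\omega\in\Omega'$, use \eqref{eq:contain} to write $e_i=\sum_{J\ni i}y_{i,J}$ with $y_{i,J}\in\bar N_J$. The sum of all the $\bar N_J$ is direct, so $\sum_{i\in J}y_{i,J}=0$ for every $J$. Define
\[
w_{ij}=\sum_{J\supseteq\{i,j\}}\frac{\Pi(y_{i,J}-y_{j,J})}{|J|}\ \in W_{ij}.
\]
Then $w_{ij}=-w_{ji}$, and
\[
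\sum_{j\ne i}w_{ij}
=\sum_{J\ni i}\Pi\Bigl(y_{i,J}-\frac1{|J|}\sum_{j\in J}y_{j,J}\Bigr)=\Pi e_i=e_i .
\]
Finally, $|\Omega|/|\Omega'|\le2m^{M\eta^c}$, and $M\ell_r\le Mm^{C_0^2\eta^c}$ by \eqref{eq:ap}. Since $m^{\eta^c}\ge2$, both quantities are at most $B$ when $C$ is large enough in terms of $r$.
\end{proof}

\section{Application: Dictionary Learning}

Throughout this section $\F$ has characteristic zero. Any finite configuration of vectors over $\F$ is defined over a finitely generated subfield, and such a field embeds in $\C$. It therefore suffices to prove statements about these configurations over $\C$.

\begin{problem}[Dictionary size]
Given $x_1,\dots,x_m\in\F^d$ and a sparsity $s$, find the least size $n$ of an $s$-sparse dictionary for these vectors. Representations must be exact. The atoms, supports and coefficients are otherwise unrestricted.
\end{problem}

\subsection{Previous Approaches}

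If the pins are in general position, then any $j\le d$ supports contain at least $j$ atoms. Lower bounds on $n$ follow from this combinatorial condition. The cell sampling argument of Siegel \cite{Sie}, applied to polynomial evaluation by Larsen \cite{Lar}, gives the order $d(m/d)^{1/s}$. Golovnev, Gur and Shinkar \cite{GGS} improve the exponent to $1/(s-1)$, with a logarithmic loss. Their result is stated for finite fields, but rests on a property of the support hypergraph. For fixed $d$, hypergraphs with this property are known as combinatorial batch codes \cite{PSW,BT}. The following standard random construction shows that general position can give no more.

\begin{example}\label{ex:gp}
Let $s\ge2$, $m\ge d$ and $n^{s-1}\ge20md^{s-2}$. Choose $m$ supports independently and uniformly from $[n]^s$. The probability that some $j\le d$ of them use fewer than $j$ indices is at most
\[
\sum_{j=2}^d\binom mj\binom n{j-1}\Bigl(\frac jn\Bigr)^{sj}
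\le\sum_{j=2}^d\Bigl(\frac{e^2mj^{s-2}}{n^{s-1}}\Bigr)^j<1 .
\]
Fix supports for which this does not happen. By Hall's theorem, any $d$ of them have distinct representatives. So the determinant of any $d$ pins is a nonzero polynomial in the atoms and coefficients. A generic choice gives $m$ pins in general position with an $s$-sparse dictionary of size $n$.
\end{example}

Stronger bounds are known in other settings. Miltersen \cite{Mil} treats polynomial evaluation when the number of evaluation points is exponential in the degree. Korten, Pitassi and Impagliazzo \cite{KPI} reach the exponent $2/s$ for even $s$, with a loss exponential in the number of bits in a cell. Golovnev, Posobin, Regev and Weinstein \cite{GPRW} prove polynomial query bounds for a range counting problem in the group model with linear storage. In the other direction, over suitable finite fields polynomials can be evaluated with nearly linear space and subpolynomially many probes \cite{KU,BGKM}. Table~\ref{tab:bounds} compares the bounds that apply to our problem.

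\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Assumption on the pins & Lower bound on $n$ & Source\\\hline
Generic & $(d-s)m/(d-1)$ & \cite{STW}\\\hline
General position & $d(m/d)^{1/(s-1)}$, up to logarithms & \cite{GGS}\\\hline
Distinct, on the moment curve, & $m\exp(-C\log^{1-c}m)$ & Corollary~\ref{cor:dict}\\
with $d\ge\exp(C\log^{1-c}m)$ & & \\\hline
\end{tabular}
\caption{Dictionary size in characteristic zero, for fixed $s\ge2$ and $m\ge d$.}
\label{tab:bounds}
\end{table}

\subsection{New Bounds for Data on the Moment Curve}

\begin{theorem}\label{thm:curve}
For every $s\ge1$ there are $C,c>0$ with the following property. Let $0<\eta\le1$ and $m^\eta\ge2$, put $B=m^{C\eta^c}$, and let $d\ge B$. Suppose that $n$ subspaces of $\F^d$ have dimension at most $m^\eta$, and that each of $m$ distinct points $\nu_d(z_1),\dots,\nu_d(z_m)$ lies in a sum of at most $s$ of them. Then $n\ge m/B$.
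\end{theorem}

To use Theorem~\ref{thm:main}, we need dependencies in which the pins do not appear. Let $\sS$ delete the last coordinate of a vector and let $\sT$ delete the first. These maps commute, and
\begin{equation}\label{eq:disp}
(\sT-z\sS)\,\nu_d(z)=0,\qquad \sS\,\nu_d(z)=\nu_{d-1}(z).
\end{equation}
Applying $\sT-z\sS$ to a representation of $\nu_d(z)$ thus gives a dependency among shifted atoms. The next lemma lets us undo this operation for all but a few $z$. For a subspace $U\subseteq\C^{d-1}$ and $1\le h<d$, put
\[
U^{[h]}=\sum_{j=0}^{h-1}\sT^j\sS^{h-1-j}U\ \subseteq\ \C^{d-h}.
\]
This operation respects sums of subspaces, and $\dim U^{[h]}\le h\dim U$.

\begin{lemma}\label{lem:pencil}
Let $1\le h<d$, let $V\subseteq\C^d$ be a subspace of dimension at most $h$, and let $U\subseteq\C^{d-1}$ be any subspace. For all but at most $h$ values of $z\in\C$,
\[
y\in V\ \text{ and }\ (\sT-z\sS)y\in U\quad\Longrightarrow\quad\sS^hy\in U^{[h]} .
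\]
\end{lemma}

\begin{proof}
Write $\equiv$ for congruence modulo $U^{[h]}$. If $(\sT-z\sS)y\in U$, then
$\sT^{j+1}\sS^{h-j-1}y\equiv z\,\sT^j\sS^{h-j}y$ for $0\le j<h$. Hence
\[
\sT^j\sS^{h-j}y\equiv z^j\,\sS^hy\qquad(0\le j\le h).
\]
Suppose that the implication fails for distinct values $z_0,\dots,z_h$, with witnesses $y_0,\dots,y_h\in V$. There is a nontrivial relation $\sum_l\gamma_ly_l=0$. Applying $\sT^j\sS^{h-j}$ gives $\sum_lz_l^j\,\gamma_l\sS^hy_l\equiv0$ for $0\le j\le h$. The Vandermonde matrix $(z_l^j)$ is invertible, so $\gamma_l\sS^hy_l\equiv0$ for every $l$. Since $\sS^hy_l\not\equiv0$, all the $\gamma_l$ vanish, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Form an $s$-partite hypergraph in which each part is a copy of the list of $n$ subspaces. For each pin take one hyperedge $\omega$ whose subspaces have a sum containing that pin, repeating a subspace if necessary. Write $\nu_d(z_\omega)$ for the pin. The numbers $z_\omega$ are distinct.

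\emph{Choice of parameters.}
Theorem~\ref{thm:main} remains true if $C$ is increased or $c$ is decreased. So we can choose $C'\ge1$ and $0<c'<1$ that are valid in it for all $2\le r\le2^s$. Put $C_1=2s+2+2C'$ and
\[
\eta_1=\eta,\qquad\eta_{k+1}=C_1\eta_k^{c'},\qquad b_k=m^{\eta_k}.
\]
Take $C=C_1^s$ and $c=(c')^s$, so that $b_k\le B$ for $k\le s+1$. If $B\ge m$ there is nothing to prove. Otherwise $\eta_k<1$ for $k\le s+1$. For $k\le s$ we then have $\eta_{k+1}\ge C_1\eta_k$, and so $2\eta_k\le1$ and $b_k\ge2$. With $B_k=m^{C'(2\eta_k)^{c'}}$, the choice of $C_1$ gives
\begin{equation}\label{eq:growth}
b_{k+1}\ge4^s\,b_k^2\,B_k\qquad(1\le k\le s).
\end{equation}

Assume that $n<m/B$. For $k=1,\dots,s$ we construct a set $\Omega_k$ of at least $m/b_k$ hyperedges, an integer $d_k\ge d-b_k$, and, for each $k$-element set $I\subseteq[s]$, an $I$-local subspace $V_I\subseteq\C^{d_k}$ on $\Omega_k$ of dimension at most $b_k$, such that
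\begin{equation}\label{eq:level}
\nu_{d_k}(z_\omega)\in\sum_{|I|=k}V_I(\omega)\qquad(\omega\in\Omega_k).
\end{equation}
Since $d\ge b_{k+1}$, these conditions and \eqref{eq:growth} imply $d_k>b_k$. For $k=1$ we use the given subspaces.

\emph{From $k$ to $k+1$, for $k<s$.}
Form a new hypergraph with hyperedge set $\Omega_k$ and $r=\binom sk$ parts, indexed by the $k$-element sets $I$. The vertex of $\omega$ in part $I$ is its $I$-component in $\Omega_k$. Each part has at most $n$ vertices, because an $I$-component is determined by $\omega_i$ for any $i\in I$. At this vertex place the subspace $\sS V_I+\sT V_I$, of dimension at most $2b_k\le m^{2\eta_k}$.

Theorem~\ref{thm:main} gives a resolution $(W_{II'})$ of width $B_k$ on a set $\Omega'\subseteq\Omega_k$ with $|\Omega'|\ge m/(b_kB_k)$. On $\Omega'$, the subspace $W_{II'}$ is determined by the vertex in part $I$, and also by the vertex in part $I'$. It is therefore $(I\cup I')$-local for the original hypergraph. Put $U_I=\sum_{I'\ne I}W_{II'}$.

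For $\omega\in\Omega'$, write $\nu_{d_k}(z_\omega)=\sum_Iy_I$ with $y_I\in V_I(\omega)$. By \eqref{eq:disp}, the vectors $(\sT-z_\omega\sS)y_I$ form a dependency in the new framework. Hence
\[
(\sT-z_\omega\sS)\,y_I\in U_I(\omega)\qquad\text{for every } I .
\]
The pair $(V_I,U_I)$ depends only on the vertex in part $I$. For each such vertex, apply Lemma~\ref{lem:pencil} with $h=\lfloor b_k\rfloor$, and discard the hyperedges through the vertex whose $z_\omega$ is exceptional. The $z_\omega$ are distinct, so the number discarded is at most
\[
2^snb_k\le\frac{2^sb_km}{b_{k+1}}\le\frac m{2b_kB_k}.
\]
Let $\Omega_{k+1}$ be the rest of $\Omega'$. Its size is at least $m/(2b_kB_k)\ge m/b_{k+1}$.

Put $d_{k+1}=d_k-h\ge d-2b_k\ge d-b_{k+1}$. On $\Omega_{k+1}$ we have
\[
\nu_{d_{k+1}}(z_\omega)=\sum_I\sS^hy_I\ \in\ \sum_{I\ne I'}W_{II'}(\omega)^{[h]} .
\]
For $|J|=k+1$, let $V_J$ be the sum of the subspaces $W_{II'}^{[h]}$ with $J\subseteq I\cup I'$. It is $J$-local and has dimension at most $4^shB_k\le b_{k+1}$. The union of two distinct $k$-element sets contains some such $J$, so \eqref{eq:level} holds for $k+1$.

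\emph{The last level.}
For $k=s$, the sum in \eqref{eq:level} has the single term $V_{[s]}$, which takes at most $n$ values. Any $d_s$ distinct points of the moment curve in $\C^{d_s}$ are independent, and $d_s>b_s$. So each value of $V_{[s]}$ contains at most $b_s$ of the pins. Thus $m/b_s\le|\Omega_s|\le nb_s$, and $n\ge m/b_s^2\ge m/B$. This contradicts our assumption.
\end{proof}

Taking $\eta=\log2/\log m$ gives the bound for ordinary dictionaries.

\begin{corollary}[Dictionary size on the moment curve]\label{cor:dict}
For every $s$ there are $C,c>0$ such that the following holds in characteristic zero. If $m\ge2$ and $d\ge\exp(C\log^{1-c}m)$, then every $s$-sparse dictionary for $m$ distinct points of the moment curve in $\F^d$ has at least $m\exp(-C\log^{1-c}m)$ atoms.
\end{corollary}

The pins themselves form a dictionary of size $m$, so the exponent of $m$ is optimal. Dictionary size is unchanged by invertible linear maps and by rescaling pins. For $d$ in the stated range, the bound therefore applies to the columns of all of the following $d\times m$ matrices:
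\begin{itemize}
\item the integer Vandermonde matrix $(k^{j-1})$, for $j\in[d]$ and $k\in[m]$;
\item any $d$ consecutive rows of the $m\times m$ Fourier matrix;
\item every Cauchy matrix $(1/(z_k-a_j))$ with distinct parameters, including the Hilbert matrix.
\end{itemize}
In the last case, multiplying a column by $\prod_j(z_k-a_j)$ gives the values at $z_k$ of a basis of the polynomials of degree less than $d$.

\smallskip
\noindent\textbf{Note:} exactness is essential. For $z,z'$ on the unit circle we have $\|\nu_d(z)-\nu_d(z')\|\le d\,|z-z'|\,\|\nu_d(z)\|$. So $O(d/\varepsilon)$ atoms approximate all these pins to relative error $\varepsilon$ with sparsity one.

\begin{corollary}[Polynomial evaluation]\label{cor:ds}
Let $s,m,d,C,c$ be as in Corollary~\ref{cor:dict}, and let $z_1,\dots,z_m\in\F$ be distinct. Let $\psi_1,\dots,\psi_n$ be rational functions of the coefficients of a polynomial $f$ of degree less than $d$. If each $f(z_k)$ is a rational function of at most $s$ of the $\psi_i$, then $n\ge m\exp(-C\log^{1-c}m)$.
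\end{corollary}

\begin{proof}
Differentiate these identities at a point of $\F^d$ where no denominator vanishes. The gradient of $f\mapsto f(z_k)$ is $\nu_d(z_k)$. By the chain rule, the gradients of the $\psi_i$ form an $s$-sparse dictionary for these vectors.
\end{proof}

\subsection{Pins with Many Disjoint Representations}

The main theorem also limits how redundantly a dictionary can represent independent pins.

\begin{corollary}\label{cor:ldc}
For every $q\ge1$ there are $C,c>0$ with the following property. Let $n\ge2$, $\delta>0$ and $v_1,\dots,v_n\in\F^d$. Let $u_1,\dots,u_D\in\F^d$ be linearly independent. Suppose that for each $a\in[D]$ there are at least $\delta n$ pairwise disjoint sets $S\subseteq[n]$ of size at most $q$ with $u_a\in\operatorname{span}\{v_i:i\in S\}$. Then
\[
D\le\delta^{-1}\exp(C\log^{1-c}n).
\]
\end{corollary}

\begin{proof}
Keep exactly $g=\lceil\delta n\rceil$ sets for each $a$. They are nonempty, so $g\le n$, and clearly $D\le n$. List each set as a $q$-tuple, with repetitions if needed. This gives a $(q+1)$-partite hypergraph with $Dg\le n^2$ hyperedges $(a,i_1,\dots,i_q)$. Place the spans of $u_a,v_{i_1},\dots,v_{i_q}$ at their vertices. Theorem~\ref{thm:main} gives a resolution of width $B=\exp(O(\log^{1-c}n))$ on a set $\Omega'$ of at least $Dg/B$ hyperedges.

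Call $a$ \emph{heavy} if it lies in at least $g/(2B)$ hyperedges of $\Omega'$. At least $D/(2B)$ indices are heavy. For each $j\ge2$, the subspace $W_{1j}$ is determined by $a$, and it is also determined by the $j$th vertex. The hyperedges through one index $a$ have distinct $j$th vertices. Heavy indices with different values of $W_{1j}$ therefore use disjoint sets of at least $g/(2B)$ vertices in part $j$. So $W_{1j}$ takes at most $2B/\delta$ values on heavy indices.

For every heavy $a$ there is a dependency with $e_1=u_a$, so $u_a\in\sum_{j\ge2}W_{1j}$. Comparing dimensions gives $D/(2B)\le q(2B/\delta)B$, that is, $D\le4qB^3/\delta$.
\end{proof}

The hypothesis is the usual normal form of a linear $q$-query locally decodable code of dimension $D$ and length $n$ \cite{KT}. Choosing the $u_a$ among the $v_i$ covers locally correctable codes as well. For $q\ge3$ in characteristic zero, the earlier upper bounds on $D$ that we know are powers of $n$ \cite{Woo,DSW}.

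\smallskip
\noindent\textbf{Note:} let the $v_i$ be all the vectors of $\{0,1\}^D$ and let the $u_a$ be the standard basis. The hypothesis holds with $q=2$ and $\delta=1/2$, and the proof gives $B^3\ge D/16$. So the factor $B$ in Theorem~\ref{thm:main} must grow with $m$, even for $r=3$ and subspaces of dimension at most one.

\section{Open Questions}

Our proof needs the dimension to grow with $m$, whereas the generic count \eqref{eq:count} holds in fixed dimension.

\begin{question}
Given $s$ and $\varepsilon>0$, is there a fixed $d$ such that any $m$ distinct points of the moment curve in $\C^d$ need $\Omega(m^{1-\varepsilon})$ atoms at sparsity $s$?
\end{question}

For $s=2$ this follows from general position and \cite{BT}.

The exponent $c$ in Theorem~\ref{thm:curve} is doubly exponentially small in $s$. Sufficiently strong bounds for polylogarithmic sparsity would have consequences for matrix rigidity \cite{DGW}, and our results do not reach that range.

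\begin{question}
How large must $s$ be if $\nu_d(1),\dots,\nu_d(d^{10})$ have an $s$-sparse dictionary over $\C$ of size $d^2$?
\end{question}

The deduction of Theorem~\ref{thm:curve} from Theorem~\ref{thm:main} works over any field. The proof of Theorem~\ref{thm:main} relies on positive definite forms.

\begin{question}
Does Theorem~\ref{thm:main}, or Corollary~\ref{cor:dict}, hold in positive characteristic?
\end{question}

\section{Conclusion}

For complex frameworks with hyperedges of bounded size and subspaces of subpolynomial dimension, we proved that the dependencies on an $m^{-o(1)}$ fraction of the hyperedges are resolved by small shared subspaces. Pins on the moment curve produce such dependencies through the shift identity, and resolving them repeatedly forces a nearly linear number of atoms. For fixed sparsity, characteristic zero and dimension at least $\exp(C\log^{1-c}m)$, the degree-of-freedom count for generic data thus holds, up to a factor $m^{o(1)}$, for every set of $m$ points on the curve.

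\end{document}
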